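# What the Value Head Is Worth: Horizon Exponents 1/2 and 2/3 for Online Reinforcement Learning under Realizability and Coverability

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that uses its critic as an actor has an advantage head, which selects actions, and a value head, which does not. We determine what each head contributes to worst-case sample complexity. The setting is online learning without resets, in episodic MDPs with horizon $H$ and bounded coverability. The learner has a finite class that is only required to represent the optimal heads.

Take two actions, a small constant accuracy, coverability a sufficiently large polynomial in $H$, and classes of size at most $2^H$. With both heads, the minimax number of episodes is $\exp(\Theta(\sqrt{H\log H}))$. With the advantage head alone, it lies between $\exp(\Omega(H^{2/3}))$ and $\exp(O(H^{2/3}\log^{1/3}H))$. Both upper bounds come from one algorithm, which enumerates the class and tests multi-step traces.

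## 1 Introduction

Value-based methods represent how good each action is, while policy-based methods represent which action to take. CASA (Xiao et al., 2021) joins the two in a single network. Its advantage head provides the logits of the policy and the action-dependent part of the critic. Its value head enters the critic behind a stop-gradient. Both heads are trained through sums of the doubly robust error $r+V(s')-Q(s,a)$.

This design raises two questions. Is a network that can represent its target enough for an agent to explore and learn? And is the value head statistically useful? It never selects an action, and its intermediate terms cancel in an unweighted sum of doubly robust errors.

We study both questions under coverability (Xie et al., 2023). Known polynomial guarantees under this condition use an additional resource, such as Bellman completeness, realizable density ratios (Amortila et al., 2024), or resets (Mhammedi et al., 2024). Without one, the general bounds known to us come from trying every hypothesis or from importance sampling over all $|\mathcal A|^H$ action sequences.

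Our contributions are as follows. Write $X=H\ln|\mathcal A|$ and $\Lambda=\ln(CH|\mathcal A|/\varepsilon)$, for coverability $C$ and accuracy $\varepsilon$.

(i) We give an algorithm that is subexponential in $H$ and polylogarithmic in the class size. It assumes only coverability and realizability of the optimal advantage.

(ii) When both optimal heads are realizable, the logarithm of the minimax sample complexity is $\Theta(\sqrt{X\Lambda})$.

(iii) With the advantage head alone, it is of order $\sqrt{X\Lambda}+X^{2/3}$, up to a factor $\ln^{1/3}H$ on the second term. The value head therefore changes the exponent of the horizon.

Statements (ii) and (iii) concern classes of size at most $e^X$. They require $C\ge2$, $\varepsilon\le1/16$ and $c_0\ln(H|\mathcal A|)\le\Lambda\le X/c_0$, for an absolute constant $c_0$.

## 2 Preliminary

Consider an MDP with a finite, arbitrarily large state space, divided into stages $\mathcal S_1,\dots,\mathcal S_H$, and with $|\mathcal A|\ge2$ actions. Rewards are nonnegative and sum to at most $1$ along every trajectory. Policies may be randomized and history-dependent. We write $J(\pi)$ for the expected return, $V^*$ and $Q^*$ for the optimal values, and $A^*=Q^*-V^*$.

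Let $\nu_h(s)=\max_\pi\mathbb P_\pi(s_h=s)$. The MDP has **coverability** at most $C$ if
$$\sum_{s\in\mathcal S_h}\nu_h(s)\le C\qquad\text{for every }h.$$
This is the cumulative reachability of Xie et al. (2023), taken over states. The state-action version is $|\mathcal A|$ times as large.

The learner knows $C$ and a finite class $\mathcal F$. Each $f\in\mathcal F$ has an advantage head $A_f:\mathcal S\times\mathcal A\to[-1,0]$ with $\max_aA_f(s,a)=0$, and a deterministic greedy policy $\pi_f$. This normalization is CASA's centering at zero temperature. We compare two settings.

- **One head.** Some $f^*\in\mathcal F$ has $A_{f^*}=A^*$.
- **Two heads.** Each $f$ also has a value head $V_f$, with $Q_f=V_f+A_f\in[0,1]$. Some $f^*\in\mathcal F$ has $(V_{f^*},A_{f^*})=(V^*,A^*)$.

All values vanish at stage $H+1$. The learner runs episodes from the initial distribution and cannot reset to an intermediate state. It must output an $\varepsilon$-optimal policy.

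## 3 Methodology

### 3.1 Motivation

A trace of length $k$ can be tested for all hypotheses at once, at a cost of $|\mathcal A|^{O(k)}$ episodes. If two hypotheses pass these tests and disagree now, then following one of them leads to a disagreement at least $k$ stages later. Coverability forces that later disagreement to be shared by many other pairs. The process must stop within $H/k$ repetitions, so a noticeable fraction of the hypotheses must fail a test.

With two heads, the size of the disagreement is preserved. With one head, it can spread over many later stages. Smaller disagreements can hide in rarer events, which coverability controls less well. This accounts for the two exponents.

### 3.2 Formulation

Fix a trace length $k\le H$ and a starting stage $h$. For a hypothesis $e$ and an ordered pair $(f,g)$, define:

| | Two heads | One head |
|---|---|---|
| Trace $Z_e$ | $\sum_{t=h}^{\min(h+k-1,H)}\big(r_t+V_e(s_{t+1})-Q_e(s_t,a_t)\big)$ | $\sum_{t=h}^{H}\big(r_t-A_e(s_t,a_t)\big)$ |
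| Disagreement $D_{fg}(s)$ | $\max_a(Q_f-Q_g)(s,a)$ | $\max_a(A_f-A_g)(s,a)$ |
| Residual $R^{fg}_e(s)$ | $\mathbb E^1_s[Z_e]$ | $\mathbb E^1_s[Z_e]-\mathbb E^2_s[Z_e]$ |
| Expansion $\kappa$ | $1$ | $2H$ |

Here $\mathbb E^j_s$ is the expectation from $s_h=s$ under **probe** $j$. Probe 1 takes an action attaining $D_{fg}(s)$ and then follows $\pi_f$. Probe 2 follows $\pi_g$. Both act uniformly from stage $h+k$ onward.

Let $\mathcal G\subseteq\mathcal F$ be the surviving hypotheses, and let $\operatorname{avg}$ denote the uniform average over $\mathcal G^2$. The mean disagreement of the top $p$-fraction of pairs is
$$U_p(s)=\max\big\{\operatorname{avg}[w(f,g)D_{fg}(s)]:\ 0\le w\le1/p,\ \operatorname{avg}w=1\big\}.$$
Let $w_{p,s}$ be a maximizer. Since $D_{fg}+D_{gf}\ge0$, we have $U_p\ge0$.

### 3.3 Following the Disagreement

Set
$$B=\lceil H/k\rceil,\qquad \rho=\frac{\varepsilon}{80HBC\kappa^B},\qquad p_b=\rho^b,\qquad \eta=\frac{\rho^{B+1}}{16H}.$$
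The **candidate** $\mu_0$ draws $f$ uniformly from $\mathcal G$ and follows $\pi_f$ for the whole episode.

We build a forest of nodes, each consisting of a policy and a stage. The level-1 nodes are $(\mu_0,h)$ for $h\le H$. A level-$b$ node $(\mu,h)$ has children $(\mu',t)$ for $h+k\le t\le H$. The policy $\mu'$ follows $\mu$ until stage $h$ and draws $(f,g)$ with probability $w_{p_b,s_h}(f,g)/|\mathcal G|^2$. With two heads it then runs probe 1. With one head it runs a uniformly chosen probe.

There are at most $B$ levels and $BH^B$ nodes. The tests at a level-$b$ node are
$$T(e;f,g)=\mathbb E_\mu\big[p_b\,w_{p_b,s_h}(f,g)\,R^{fg}_e(s_h)\big],\qquad e,f,g\in\mathcal G.$$

### 3.4 Trace Elimination

**Algorithm.** Start with $\mathcal G=\mathcal F$. Repeat the following round until $\mathcal G$ is empty, for at most $1+\lfloor\eta^{-1}\ln|\mathcal F|\rfloor$ rounds.

1. Build the forest. Estimate, to accuracy $\eta$, every test, the return $J(\mu_0)$, and $L_g=-\mathbb E_{\mu_0}\sum_hA_g(s_h,a_h)$ for each $g\in\mathcal G$.
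2. **Reject** each $e$ that has an estimated test with $|\widehat T(e;f,g)|>\eta$.
3. **Retire** each $g$ with $\widehat L_g\le3\varepsilon/8$.
4. Remove the rejected and retired hypotheses.

Return the candidate with the highest estimated return.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$, and assume coverability at most $C$. In either setting of Section 2, the algorithm with a suitable $k$ returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses at most $e^{O(E)}\ln^2(2|\mathcal F|/\delta)$ episodes, where*
$$E=\begin{cases}\Lambda+\sqrt{X\Lambda}&\text{with two heads},\\[2pt] \Lambda+\sqrt{X\Lambda}+X^{2/3}\ln^{1/3}(2H)&\text{with one head}.\end{cases}$$

*Proof.* See Appendix A.

## 4 Lower Bounds

### 4.1 The Two Exponents

**Theorem 2.** *There are absolute constants $c,c_0>0$ with the following property. Suppose that*
$$C\ge2,\qquad \varepsilon\le1/16,\qquad c_0\ln(H|\mathcal A|)\le\Lambda\le X/c_0.$$
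*In each setting there are a class with $\ln|\mathcal F|\le X$ and a family of realizable MDPs with coverability at most $C$. Any learner that is $\varepsilon$-optimal with probability at least $1/2$ on every member of the family needs an episode budget of at least*
$$\exp\big(c\sqrt{X\Lambda}\big)\ \text{ with two heads},\qquad \exp\big(c\sqrt{X\Lambda}+cX^{2/3}\big)\ \text{ with one head}.$$

*Proof.* See Appendices B and C.

Theorems 1 and 2 give contributions (ii) and (iii). The rates in the abstract follow by taking $|\mathcal A|=2$, $\varepsilon=1/16$ and $C=(2H)^{c_0}$.

### 4.2 Behavior of the Hard Instances

Each hypothesis displays its own combination lock, and only one lock pays. Tracking all the locks faithfully would require the state to remember the whole action history, which would destroy coverability.

The false locks, called decoys, therefore remember only recent actions. As a result, a decoy that has been missed can revive by accident. We hide these accidents among more frequent spontaneous revivals. This lets us delete most decoys at the end of each block of stages, while their advertised values stay correct given the observed history, outside a very rare event.

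With one head, a decoy can also carry extra value that its advantages do not reveal. That extra value compensates for ending the episode with constant probability after each block. Later blocks are then rare, so they can remember more actions at the same coverability and delete decoys faster. After $B$ blocks, the surviving fraction is $e^{-\Omega(B\Lambda+B^2)}$ instead of $e^{-\Omega(B\Lambda)}$.

## 5 Related Works

The closest positive results are those of Xie et al. (2023), Amortila et al. (2024) and Mhammedi et al. (2024). The last obtains polynomial sample complexity in our two-head setting when resets are allowed, and Theorem 2 shows that resets cannot simply be removed. Weisz et al. (2023) need no resets when the action values of all policies are linear.

The closest lower bounds concern offline data (Foster et al., 2022; Jia et al., 2024) or classes of policies without advantage magnitudes (Sekhari et al., 2021; Krishnamurthy et al., 2025). From this literature we take the device of hiding a latent state behind a random observation.

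Our two-head trace is a sum of the doubly robust errors used by Jiang and Li (2016) and in CASA. The one-head trace appears in structural nested models (Robins, 2004) and in direct advantage estimation (Pan et al., 2022). Elimination by average residuals follows Jiang et al. (2017), and tests indexed by pairs of hypotheses follow Xie and Jiang (2021). Importance sampling from uniform actions goes back at least to Kearns et al. (1999). To our knowledge, the propagation of top disagreements in Section 3, the decoy construction and the resulting rates are new.

## 6 Limitation

The results concern sample complexity under exact realizability. The algorithm enumerates the class, and we do not analyze CASA's gradient updates. A factor $\ln^{1/3}H$ remains in the one-head exponent. The lower bounds use very large state spaces and require $C/\varepsilon$ to be at least a fixed polynomial in $H|\mathcal A|$.

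## 7 Conclusion

Under polynomial coverability, representing only the optimal heads allows learning with subexponentially many episodes, but not with polynomially many. In the worst case, a realizable value head lowers the horizon exponent from $2/3$ to $1/2$, even though it never selects an action.

## Appendix A. Proof of Theorem 1

**Lemma A.1.** *For every pair $(f,g)$, we have $R^{fg}_{f^*}=0$ and*
$$D_{fg}(s)\le R^{fg}_g(s)-R^{fg}_f(s)+\begin{cases}\mathbb E^1_sD_{fg}(s_{h+k})&\text{with two heads},\\[2pt] \sum_{t\ge h+k}\big(\mathbb E^1_sD_{gf}(s_t)+\mathbb E^2_sD_{fg}(s_t)\big)&\text{with one head}.\end{cases}$$
*Terms beyond stage $H$ are zero.*

*Proof.* By the Bellman equation, under any policy the conditional mean of $Z_{f^*}$ is $0$ with two heads and $V^*(s)$ with one head. This proves the first claim.

At an action chosen by $\pi_f$ we have $A_f-A_g\ge0$. At an action chosen by $\pi_g$ we have $A_f-A_g\le0$. With two heads, telescoping along probe 1 therefore gives
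$$Z_g-Z_f\ge D_{fg}(s)-(V_f-V_g)(s_{h+k}),$$
and $V_f-V_g\le D_{fg}$.

With one head, $Z_g-Z_f=\sum_{t\ge h}(A_f-A_g)(s_t,a_t)$. Along probe 1 this is at least $D_{fg}(s)-\sum_{t\ge h+k}D_{gf}(s_t)$. Along probe 2 it is at most $\sum_{t\ge h+k}D_{fg}(s_t)$. Take expectations and subtract. ∎

**Lemma A.2.** *Let $(f,g,s)\in\mathcal G^2\times\mathcal S_t$ be random, with $\mathbb P(f,g,s)\le\nu_t(s)/(p|\mathcal G|^2)$ for some $p\le1$. Then $\mathbb ED_{fg}(s)$ and $\mathbb ED_{gf}(s)$ are both at most $\mathbb EU_{\rho p}(s)+2C\rho$.*

*Proof.* For each $s$, fewer than a $\rho p$-fraction of pairs have $D_{fg}(s)>U_{\rho p}(s)$. Otherwise, uniform weights on those pairs would contradict the definition of $U_{\rho p}$.

The event $D_{fg}(s)>U_{\rho p}(s)$ thus has probability at most $\rho\sum_s\nu_t(s)\le C\rho$, and the excess is at most $2$. The same argument applies with $f$ and $g$ exchanged. ∎

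*Proof of Theorem 1.*

**Estimation.** At a node $(\mu,h)$, follow $\mu$ until stage $h$ and then act uniformly. Let $k'=\min(k,H-h+1)$, and let $I_j$ indicate that the next $k'$ actions agree with probe $j$. Multiply $p_bw_{p_b,s_h}(f,g)Z_e|\mathcal A|^{k'}$ by $I_1$ with two heads, or by $I_1-I_2$ with one head.

The result is an unbiased estimate of $T(e;f,g)$, bounded in absolute value by $3H|\mathcal A|^k$. One batch serves all tests at a node, and one more batch estimates $J(\mu_0)$ and every $L_g$.

Let $R$ be the maximum number of rounds and $M=R(BH^B|\mathcal F|^3+|\mathcal F|+1)$. By Hoeffding's inequality, applied conditionally on earlier rounds, batches of size
$$n=\big\lceil18H^2|\mathcal A|^{2k}\eta^{-2}\ln(2M/\delta)\big\rceil$$
make every estimate $\eta$-accurate with probability at least $1-\delta$. Assume this event.

**Progress.** Suppose that a round rejects at most an $\eta$-fraction of $\mathcal G$. The tests of unrejected hypotheses have absolute value at most $2\eta$, and all tests have absolute value at most $6H$. At every level-$b$ node,
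$$p_b^{-1}\operatorname{avg}\big[T(g;f,g)-T(f;f,g)\big]\le16H\eta\rho^{-B}=\rho.$$

Let $x_b$ be the largest value of $\mathbb E_\mu U_{p_b}(s_h)$ over level-$b$ nodes, with $x_{B+1}=0$. Multiply Lemma A.1 by $w_{p_b,s}(f,g)$, and average over pairs and over $s_h\sim\mu$.

For a fixed pair, following $\mu$ and then a probe is a policy. Since $w\le1/p_b$, Lemma A.2 applies to each later term, with $p=p_b$. Hence
$$x_b\le\rho+\kappa(x_{b+1}+2C\rho),\qquad\text{so}\qquad x_1\le3B\kappa^BC\rho.$$

In both settings, $-A_g(s,\pi_f(s))\le D_{fg}(s)+D_{gf}(s)$. Apply Lemma A.2 with $p=1$, taking $f,g$ independent and uniform and $s_h\sim\pi_f$. This gives
$$\operatorname{avg}L_g\le2H(x_1+2C\rho)\le\varepsilon/8.$$
Since $L_g\ge0$, at least half of the hypotheses have $L_g\le\varepsilon/4$ and are retired. Every round therefore removes at least an $\eta$-fraction, and $\mathcal G$ becomes empty within $R$ rounds.

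**Correctness.** By Lemma A.1, $f^*$ is never rejected, so it is eventually retired. In that round, the performance difference identity gives
$$\max_\pi J(\pi)-J(\mu_0)=L_{f^*}\le\varepsilon/2.$$
Selecting by estimated return loses at most a further $2\eta$.

**Cost.** The number of episodes is at most
$$R(BH^B+1)n\le\exp\big(O(k\ln|\mathcal A|+B\Lambda+B^2\ln\kappa)\big)\ln^2(2|\mathcal F|/\delta).$$
Take $k=\lceil H/B_0\rceil$, so that $B\le B_0$ and $k\ln|\mathcal A|\le X/B_0+\Lambda$. With two heads, use $B_0=\lceil\sqrt{X/\Lambda}\rceil$. With one head, use
$$B_0=\Big\lceil\min\big\{\sqrt{X/\Lambda},\ (X/\ln(2H))^{1/3}\big\}\Big\rceil.\qquad∎$$

## Appendix B. The Hard Instances

Notation in Appendices B and C is independent of Section 3. We take $c_0$ sufficiently large throughout.

### B.1 Parameters

Set $\Delta=0$ for two heads and $\Delta=1/2$ for one head. Let $\sigma=1/(1+\Delta)$, and define
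$$z_b=\frac\Lambda8+\frac{b-1}4\ln\frac1\sigma,\qquad Y(B)=\sum_{b=1}^Bz_b.$$
Let $B\ge2$ be the largest integer with $5BY(B)\le X$, and put $Y=Y(B)$.

Since $Y(B+1)\le3Y$, maximality gives $BY\ge X/23$. We also have $Y\ge B\Lambda/8$, and $Y\ge B^2/40$ when $\Delta=1/2$. Therefore
$$Y=\Omega(\sqrt{X\Lambda}),\qquad\text{and}\qquad Y=\Omega(X^{2/3})\ \text{ when }\Delta=1/2.\tag{1}$$

Let $q_b=|\mathcal A|^{m_b}$ be the largest power of $|\mathcal A|$ not exceeding $e^{z_b}$. Put $\beta_b=q_b^{-1/3}$ and $k_b=2\lceil Y/z_b\rceil$. Then $q_b$ is nondecreasing, and
$$\ln q_b\ge z_b/2,\qquad \beta_b\le\frac1{100H^3},\qquad \sigma^{b-1}q_b^4\le e^{\Lambda/2}.\tag{2}$$

An episode has $B$ **blocks**. Block $b$ consists of $k_b$ **rounds**, followed by one **closing stage** whose action is irrelevant. A round has $m_b$ stages, and its actions form a **word**. The total length is at most $5BY/\ln|\mathcal A|\le H$. Any remaining stages are spent in a zero-reward sink.

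We omit $b$ when working within a block, and use primes for the next block. Divide $[0,\beta^2+2\beta)$ into consecutive intervals $I_+,I_-,I_0$ of lengths $\beta^2,\beta,\beta$. For $\tau\in\{+,-,0\}$, let
$$x_\tau=\frac1q+\Big(1-\frac3q\Big)|I_\tau|,\qquad x=x_++x_-+x_0\le3\beta.$$

Define nominal values backward. In the last block, set $v=1/2$ and $u_k=0$. In earlier blocks, set
$$u_k=\sigma u_0',\qquad v=\sigma\Big(u_0'+\frac{v_+'-u_0'}{1+\beta}\Big).\tag{3}$$
In every block, set
$$v_0=v,\quad v_+=(1+\Delta)v,\quad v_-=\Big(1-\Delta\frac{x_+}{x_-}\Big)v,\quad u_{t-1}=xv+(1-x)u_t.$$
Thus $\sum_\tau x_\tau v_\tau=xv$. Backward induction gives $v'/(1+\beta)\le v\le v'$ and $0\le u_t\le\frac32H\beta$. In particular, $v\in[0.49,0.5]$.

Finally, define
$$\iota_t(\tau)=\frac{v_\tau-v}{(1-3/q)(v-u_t)},\qquad \iota_t(\mathrm{idle})=0.$$
The preceding bounds give $-0.6\beta\le\iota_t(-)\le0\le\iota_t(+)\le0.6$.

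### B.2 Decoys

A decoy has status **active**, **idle** or **dead**. An active decoy has a hidden type $+$, $-$ or $0$. We also count idle as a type. A decoy starts with type $+$, and death is permanent.

**Rounds.** Each round has three uniformly random distinct words $K_+,K_-,K_0$, called keys, and an independent uniform $\xi_t\in[0,1)$. Suppose that the old type is $y$ and the word played is $a$. If $a=K_\tau$, the new type is $\tau$. Otherwise, the new type is
$$\begin{cases}\pm&\text{if }\xi_t\in I_\pm,\\ 0&\text{if }\beta^2+\beta\le\xi_t<\beta^2+2\beta+\iota_t(y),\\ \text{idle}&\text{otherwise}.\end{cases}$$
An active round is **followed** if $a=K_y$, and **slipped** otherwise.

**Labels.** An active decoy displays the next symbol of $K_y$ while the partial word agrees with $K_y$. After a mismatch, it displays "slipped" for the rest of the round. Idle and dead decoys display their status. At a closing stage, every decoy displays its status.

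**Block boundaries.** Put $\lambda=1-\beta^2-2\beta$, and define
$$\phi_t=\begin{cases}-\lambda/(q|I_\tau|)&\text{if }\xi_t\in I_\tau,\\ 1&\text{otherwise},\end{cases}\qquad \Phi=\prod_{t=1}^k\phi_t\in[-\beta,1].$$
A living decoy is **selected** with probability $(1-\Phi)/(1+\beta)$.

A selected decoy starts the next block with type $+$ if it is active, and stays idle if it is idle. An unselected decoy starts with type $+$ with probability $u_0'/v_+'$, and otherwise dies.

All of this randomness is drawn in advance, independently across rounds and boundaries, and forms the decoy's **seed**. Only finitely many interval comparisons matter, so seeds can be taken to range over a finite set.

The **record** consists of the status at the start of the current block and the outcome of each completed round in it. An outcome gives the new status and, for an active round, whether it was followed.

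An **alarm** occurs at a closing stage if the decoy was active throughout that block. It also occurs if the decoy is active at the last closing stage.

**Lemma B.1.** *Fix any action sequence.*

(a) *The current label is determined by the seed and the* **window**, *which consists of the current partial word and the three preceding words.*

(b) *Given the history, the law of the next label depends only on the stage, current label, record and current action.*

(c) *Give value $v_\tau$ to an active type $\tau$, and value $u_t$ to idle after round $t$. A slip from any active type $y$ in round $t$ has expected value $v_y-\Gamma_t$, where*
$$\Gamma_t=\frac{v-u_{t-1}}{1-1/q}>0.$$

(d) *Given a record that ends active and contains a transition from idle to active, $\mathbb E[v_y]=v$. At a closing stage, the conditional probability of selection given such a record is $1/(1+\beta)$.*

(e) *The probability of an alarm is at most $\alpha:=e^{-Y/72}$.*

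*Proof.* (a) Death depends only on the seed. For a living decoy, whether a round ends in type $+$, in type $-$, or in neither depends only on the seed and that round's word. The old type affects a transition only through this distinction.

Two words therefore determine the type after any round except the first of a block. After the first round, its word and the last two words of the preceding block suffice.

(b) In an active round, $K_y$ is uniform and independent of $y$ and of earlier rounds. If it is followed, the type stays $y$ and $\xi_t$ remains uniform. Given any value $K_y\ne a$, each other key equals $a$ with probability $1/(q-1)$.

Thus the displayed symbols and the actions affect the joint law of $\xi_t$ and the new type only through whether the round was followed. In an idle round, the word does not affect this law. Finally, the first label of a block determines its starting type, and the block uses independent randomness.

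(c) Let $S_y$ be the expected value after a slip. A fixed word follows the key with probability $1/q$, so
$$\frac{v_y}q+\Big(1-\frac1q\Big)S_y=xv+(1-x)u_t+\Big(1-\frac3q\Big)\iota_t(y)(v-u_t)=u_{t-1}+v_y-v.$$
Rearranging proves the claim.

(d) After a transition from idle to active, the type has law $\pi_\tau=x_\tau/x$. A followed round preserves this law.

Since $\sum_y\pi_y\iota_t(y)=0$, a round started from $\pi$ ends in type $\tau$ with probability $x_\tau$. The followed part of this probability is $\pi_\tau/q$. The slipped part is therefore also proportional to $\pi_\tau$. The conditional law remains $\pi$ while the decoy stays active, and its mean value is $v$.

For selection, note that $\mathbb E\phi_t=\lambda(1-3/q)$. In an idle round, for each active type $\tau$,
$$\mathbb E\big[\phi_t\mathbf 1\{\text{new type}=\tau\}\big]=\frac1q\mathbb E\phi_t-\Big(1-\frac3q\Big)\frac\lambda q=0.$$
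Expand $\mathbb E[\Phi\mathbf 1\{\text{record}\}]$ over hidden type sequences. Each term factors over rounds, and the round from idle to active contributes zero. Hence $\mathbb E[\Phi\mid\text{record}]=0$.

(e) From any type, two consecutive rounds both end active with probability at most $x_++x\le4\beta\le q^{-1/6}$. A decoy is therefore active throughout a given block with probability at most $q^{-k/12}\le e^{-Y/12}$.

Selection requires some $\xi_t<\beta^2+2\beta$. So the probability of surviving a boundary is at most
$$3k\beta+u_0'/v_+'\le7H\beta\le q^{-1/6},$$
independently across blocks. Since $\sum_{b<B}z_b\ge Y/3$, a decoy reaches the last block alive with probability at most $e^{-Y/36}$.

The total is at most $(B+1)e^{-Y/36}$, which is at most $\alpha$ because $Y\ge B\Lambda/8$. ∎

### B.3 The MDPs

The **genuine process** has a label and a record as its state. It starts as a decoy does. It draws each next label from the conditional law in Lemma B.1(b), using fresh randomness. Only records of positive probability are included.

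Let $N=\lceil X/\alpha\rceil$, so that $\ln N\le X$. For $\theta\in\{1,\dots,N\}$, the latent MDP $\mathcal M_\theta$ runs a genuine process in coordinate $\theta$ and independent decoys in the other coordinates. All coordinates receive the same actions.

The state contains the stage, the $N$ labels, the seeds, the window and the genuine record. Seeds are redrawn in every episode. Each transition recomputes the decoy labels by Lemma B.1(a).

An episode enters block 1 with probability $16\varepsilon$, and otherwise starts in the sink. If the genuine process raises an alarm, the MDP pays $\mathbb E[v_y\mid\text{record}]$ and enters the sink. This expectation is computed under the decoy law. There are no other rewards.

At any other closing stage before the last, the episode continues with probability $\sigma$ and otherwise enters the sink. It enters the sink after the last closing stage.

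Finally, we hide everything except the stage and labels. For each stage and label vector, independently choose a uniformly random partition of $\{1,\dots,M\}$ into equal cells, one for each latent state with those labels. The integer $M$ is a large common multiple of the numbers of cells. We allow latent states whose decoy labels disagree with their seeds, so the possible label vectors do not depend on $\theta$.

The observed state consists of the stage, the labels and a uniform **tag** from the latent state's cell. Once the partitions are fixed, the tag determines the latent state. The result is a fully observed MDP with the same optimal values and coverability as $\mathcal M_\theta$. The hard family ranges over $\theta$ and the partitions.

## Appendix C. Proof of Theorem 2

**Lemma C.1.** *One class of $N$ hypotheses realizes $A^*$ for the entire family. When $\Delta=0$, it also realizes $V^*$.*

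*Proof.* Write $\bar v=\mathbb E[v_y\mid\text{record}]$. Define a function $W$ of the genuine state as follows.

| Genuine label | $W$ |
|---|---|
| Key symbol, or active at a closing stage | $\bar v$ |
| Slipped in round $t$ | $\bar v-\Gamma_t$ |
| Idle in round $t$ | $u_{t-1}$ |
| Idle at a closing stage | $u_k$ |
| Dead, or in the sink | $0$ |

We check the Bellman equation. Within a round, playing the displayed key symbol preserves $W$. Every other action lowers its expectation by $\Gamma_t$, by Lemma B.1(c) and the tower property. When no key symbol is displayed, every action preserves its expectation.

At an alarm, the reward equals $W$. At an active closing stage without an alarm, Lemma B.1(d) applies. There $W=v$, and the expected continuation is $v$ by (3).

At an idle closing stage, the next block has expected value $u_0'$ whether or not selection occurs. The continuation is therefore $\sigma u_0'=u_k$. In the last block, both sides are zero.

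Thus $W=V^*$. The optimal advantage is $-\Gamma_t$ when coordinate $\theta$ displays a key symbol different from the action, and zero otherwise. Let hypothesis $i$ apply this rule to coordinate $i$.

When $\Delta=0$, we have $\bar v=v$ for every active record. Then $W$ depends only on the stage and label, and it supplies the value head. ∎

**Lemma C.2.** *Every MDP in the family has coverability at most $C$.*

*Proof.* Define the weight of a record as the product of the conditional probabilities of its successive statuses, given its starting status and its followed or slipped flags. Condition on the seeds and on entering the block. No policy then produces a record with probability greater than its weight.

The total weight of records of a given length is a row sum of a product of matrices $P_t$ indexed by hidden types. The idle row of $P_t$ is the idle transition law. An active row is the identity row, for following, plus the transition law after a slip.

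An idle or slipped round enters type $+$ with probability at most $2\beta^2$. It enters $\{0,-\}$ with probability at most $3\beta$, unless it starts from $+$. Define
$$\omega(\mathrm{idle})=1,\qquad \omega(0)=\omega(-)=H,\qquad \omega(+)=H^2.$$
By (2), $P_t\omega\le(1+2/H)\omega$. Summing over the three starting statuses, the total weight is at most $e^2H^2+e^2+1\le17H^2$.

A reachable latent state in block $b$ is determined by the seeds, window, genuine label and record. There are at most $q_b^4$ windows and $3|\mathcal A|$ genuine labels at a stage. The seed probabilities sum to one and do not depend on the policy. Given the seeds, block $b$ is entered with probability at most $16\varepsilon\sigma^{b-1}$.

Including the sink and using (2), we obtain
$$\sum_s\nu_h(s)\le1+816\,\varepsilon H^2|\mathcal A|\,e^{\Lambda/2}\le1+C/2\le C.$$
The second inequality uses $C/\varepsilon=e^\Lambda/(H|\mathcal A|)$ and $\Lambda\ge c_0\ln(H|\mathcal A|)$. ∎

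**Lemma C.3.** *Choose $\theta$ and the partitions uniformly, with $M$ sufficiently large. In any $n\le1/\alpha$ adaptively played episodes, the genuine process raises an alarm with probability at most $3n\alpha+1/60$. This remains true if an episode is forced to enter block 1.*

*Proof.* We first remove the tags. Let $F$ bound the number of cells in a partition. Condition on the latent history and all earlier tags. The next tag repeats an earlier tag for its stage and label vector with probability at most $nHF/M$. Otherwise, by symmetry, it is uniform among the unused tags.

Replacing all tags by independent uniform ones therefore changes the law by at most $2(nH)^2F/M$ in total variation. Choose $M$ to make this at most $1/60$.

Now consider a null system in which all $N$ coordinates are decoys and no reward is paid. The probability of a transcript is a product of the learner's action probabilities, the entry and continuation probabilities, and each coordinate's label probabilities under the recorded actions.

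The genuine process has the same label probabilities as a decoy up to and including its first alarm. Hence the probability that coordinate $\theta$ raises an alarm is the same in $\mathcal M_\theta$ and in the null system.

For one null episode, let $S(\mathbf a)$ count the decoys that would raise an alarm under the fixed action sequence $\mathbf a$, ignoring the sink. The actual number of alarms is at most $\max_{\mathbf a}S(\mathbf a)$, however the learner acts. By independence and Lemma B.1(e),
$$\mathbb E\max_{\mathbf a}S(\mathbf a)\le\ln\sum_{\mathbf a\in\mathcal A^H}\mathbb Ee^{S(\mathbf a)}\le X+(e-1)N\alpha\le3N\alpha.$$
The null system does not depend on $\theta$. Average over $\theta$ and sum over episodes. ∎

*Proof of Theorem 2.* Lemmas C.1 and C.2 give realizability and coverability. The optimal return is $16\varepsilon v_+\ge7\varepsilon$, with $v_+$ taken in block 1.

Rewards are at most $1$ and require a genuine alarm. An $\varepsilon$-optimal policy must therefore raise such an alarm with probability at least $6/16>1/3$, conditional on entering block 1.

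Suppose that a learner uses $T$ episodes and succeeds with probability at least $1/2$ on every member of the family. Run its output for one more episode, forced to enter block 1. A genuine alarm then occurs with probability at least $1/6$.

Either $T+1>1/\alpha$, or Lemma C.3 gives $1/6\le3(T+1)\alpha+1/60$. In both cases,
$$T+1\ge\frac{e^{Y/72}}{20}.$$
For large $c_0$ this gives $T\ge e^{Y/100}$, and (1) yields both bounds. ∎
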